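# Difference-in-Differences With a Shadow Variable and Many Covariates: Root-n Inference up to the Sharp Limit p = o(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mu (2026) estimate the average treatment effect on the treated (ATT) in a difference-in-differences design with nonignorable nonresponse, and prove asymptotic normality for a fixed number $p$ of covariates. We show that their conclusion can fail once $p$ is of order $\sqrt n$. We then construct an estimator that is asymptotically normal, with the same influence function, whenever $p=o(n)$. It requires no sparsity, outcome model or knowledge of the covariate distribution, and it can use up to $o(n)$ additional moments with optimal weights. For $p\ge\log n$, its distance from a sample average is of order $\sqrt p/n$, and we prove that no estimator does better. Thus $p=o(n)$ is necessary and sufficient, with no logarithmic gap. The upper bound applies to general analytic moment equations.

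## 1 Introduction

A difference-in-differences (DID) comparison is often credible only among units with similar characteristics. Abadie (2005) and Sant'Anna and Zhao (2020) therefore estimate the ATT under parallel trends conditional on covariates. In panel surveys, the second-period outcome may also be missing for reasons related to its own value. Covariates then have to explain both treatment and response, which gives the analyst good reason to include many of them.

A shadow variable predicts the outcome but is excluded from the response mechanism. Wang, Shao and Kim (2014) and Miao and Tchetgen Tchetgen (2016) use such a variable to correct for outcomes missing not at random (MNAR). Efficiency is studied by Ai, Linton and Zhang (2020), Morikawa and Kim (2021) and Miao et al. (2024). Lee, Morikawa and Kim (2026) use cross-fitting under product-rate conditions. For dense $p$-dimensional nuisance parameters, each estimated at rate $\sqrt{p/n}$, conditions of this type amount to $p=o(\sqrt n)$. Li and Mu (2026) bring the shadow variable to DID. Their Theorem 1 gives asymptotic normality when the working models are correct and have fixed dimension.

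The $\sqrt n$ barrier has been studied outside the MNAR setting. Cattaneo, Jansson and Ma (2019) correct two-step estimators when $p=O(\sqrt n)$. Su et al. (2023) reach $p\ll n^{2/3}$, up to logarithms, for inverse probability weighting, and Lin et al. (2024) do so for general estimating equations. Dimensions within a logarithmic power of $n$ have been reached for doubly robust functionals with linear sieves (Liu et al. 2017; Liu and Li 2023) and for functionals of a mean, such as linear projection coefficients (Chang and Kuchibhotla 2026). The proportional-regime analyses of Celentano and Wainwright (2023) and Jiang et al. (2025) use Gaussian designs and linear outcome models.

In this paper, we determine how far the theorem of Li and Mu can be extended in dimension.

1. We construct an asymptotically normal estimator whenever the numbers of parameters and moments are $o(n)$. It remains root-$n$ consistent when they are a small constant fraction of $n$ (Theorem 1).
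2. We show that the original estimator can have first-order bias when $p\asymp\sqrt n$ (Proposition 2).
3. We prove a matching lower bound on the linearization error of every estimator (Theorem 2).

To our knowledge, the full range $p=o(n)$ has not been obtained before, either for this problem or for general analytic moment equations.

The estimator applies the generalized jackknife (Quenouille 1956; Schucany, Gray and Owen 1971) to a power series solution of the moment equations. Estimating a Taylor polynomial without bias is an established idea (Robins et al. 2008; Zhou, Li and Zhang 2021; Koltchinskii and Li 2023), related to higher-order orthogonalization (Bonhomme, Jochmans and Weidner 2024). Our main technical step is a variance bound that holds at all orders simultaneously. It replaces the sample derivatives by a complex Gaussian process with the same covariance, using the classical orthogonality of complex Gaussian monomials (Bargmann 1961).

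## 2 Setup

Let $Y_0,Y_1$ be the outcomes before and after treatment, and put $\Delta Y=Y_1-Y_0$. Write $D$ for treatment and $R$ for the indicator that $Y_1$ is observed. The covariates are $X=(U,Z)$, where $U\in\mathbb R^p$ and $Z$ is the shadow variable. We use $n$ independent copies of $O=(R\Delta Y,R,D,X)$ to estimate
$$\tau=\mathbb E[Y_1(1)-Y_1(0)\mid D=1].$$
All outcomes are integrable. We write $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the Euclidean or operator norm.

**Assumption 1 (DID Design).**

- (i) $Y_1=Y_1(D)$ and $Y_0=Y_0(0)$.
- (ii) $\mathbb E[Y_1(0)-Y_0(0)\mid D,X]$ does not depend on $D$.
- (iii) $\Pr(D=1)>0$, and $\Pr(D=1\mid X)<1$ almost surely.

Let $q(\Delta Y,D,U;\alpha,\gamma)$ and $\pi(X;\beta)$ be working models for response and treatment. Given vectors of instruments $H(D,X)$ and $G(X)$, stack the estimating functions of Li and Mu as
$$
\psi(O,\theta)=\begin{pmatrix}
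(R/q-1)H\\[2pt]
\dfrac Rq\,\dfrac{D-\pi}{1-\pi}\,G\\[8pt]
\dfrac Rq\,\dfrac{D-\pi}{1-\pi}\,\Delta Y-D\tau
\end{pmatrix}\in\mathbb R^r,\qquad \theta=(\alpha,\gamma,\beta,\tau)\in\Theta\subset\mathbb R^d. \tag{1}
$$
Here $\Theta$ is a known compact set and $r\ge d$. When $r=d$, their estimator $\hat\tau^{\rm LM}$ is obtained by solving $\mathbb P_n\psi=0$. The choices they suggest, which we call the *default specification*, are
$$
\frac1q=1+e^{\alpha^\top(1,D,U)-\gamma\Delta Y},\quad \frac{\pi}{1-\pi}=e^{\beta^\top G},\quad H=(1,D,U,Z),\quad G=(1,U,Z). \tag{2}
$$
With a scalar shadow variable, this gives $r=d=2p+6$.

**Assumption 2 (Shadow Variable and Working Models).**

- (i) $\Pr(R=1\mid\Delta Y,D,U,Z)=q(\Delta Y,D,U;\alpha_0,\gamma_0)>0$.
- (ii) Either $\Pr(D=1\mid X)=\pi(X;\beta_0)$, or $\mathbb E[\Delta Y\mid D=0,X]$ is linear in $G$ and $\beta_0$ solves $\mathbb E[G(D-\pi)/(1-\pi)]=0$.

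Put $\theta_0=(\alpha_0,\gamma_0,\beta_0,\tau)$, where $\tau$ is the true ATT. Define
$$\Psi(\theta)=\mathbb E\psi(O,\theta),\qquad J=\partial_\theta\Psi(\theta_0),\qquad\Omega=\mathbb E[\psi(O,\theta_0)\psi(O,\theta_0)^\top].$$

**Assumption 3 (Regularity).** The point $\theta_0$ is interior to $\Theta$, and the following hold for a constant $L\ge1$.

- (i) The map $\psi(O,\cdot)$ extends holomorphically to $\{\theta\in\mathbb C^d:\operatorname{dist}(\theta,\Theta)<1/L\}$. On this set, $\mathbb E|a^\top\psi(O,\theta)|^4\le L$ for every unit vector $a\in\mathbb C^r$.
- (ii) $\|\Psi(\theta)\|\ge\|\theta-\theta_0\|/L$ for all $\theta\in\Theta$.
- (iii) $\Omega\succeq I/L$.

Let $\mathcal P(L)$ be the class of laws satisfying Assumptions 1–3. The dimensions, the working models and the law may all change with $n$. Only $L$ is held fixed.

In fixed dimension, Assumption 3(ii) says that the root is unique and $J$ has full column rank. Assumption 3(i) is stronger than the finite differentiability used by Li and Mu, but their default specification satisfies it under light tails. We do not need their completeness condition, so a binary shadow variable with a continuous outcome is allowed.

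**Example 1.** Take (2), and let $\Theta$ lie in the ball of radius $K$ about zero. Suppose every unit linear combination of $(U,Z,\Delta Y)$ has sub-Gaussian norm at most $K$. Then Assumption 3(i) holds with a constant depending only on $K$.

Suppose also that, among respondents, $\Delta Y=b^\top H+\epsilon$ with $\epsilon$ independent of $(D,X)$, where $\|b\|\le K$ and the coefficient of $Z$ satisfies $|b_Z|\ge1/K$. If
$$\mathbb E[RHH^\top]\succeq I/K,\qquad \mathbb E[R(1-D)GG^\top]\succeq I/K,\qquad \Pr(D=1)\ge1/K,$$
then Assumption 3(ii) also holds with a constant depending only on $K$. The regression is just one way to verify identification, and the estimator does not use it. Appendix A.1 gives the details.

## 3 Identification and Estimation

### 3.1 Identification

**Proposition 1.** *Under Assumptions 1–3, $\theta_0$ is the unique root of $\Psi$ in $\Theta$.*

This is the weighting argument of Abadie (2005) and Li and Mu (2026), recalled in Appendix A.1. Let $e$ be the unit vector that selects $\tau$ from $\theta$, and define
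$$
M=(J^\top\Omega^{-1}J)^{-1}J^\top\Omega^{-1},\qquad \varphi=-e^\top M\psi(O,\theta_0),\qquad V=e^\top(J^\top\Omega^{-1}J)^{-1}e. \tag{3}
$$
Then $V=\mathbb E\varphi^2$ is the optimal generalized method of moments (GMM) variance for (1) (Hansen 1982). When $r=d$, we have $M=J^{-1}$, and $\varphi$ is the fixed-dimensional influence function of $\hat\tau^{\rm LM}$. Adding valid moments cannot increase $V$.

### 3.2 Estimation

Put $m=\lceil\log_2n\rceil$ and $\nu=\lfloor n/(4m)\rfloor$. Form two half-samples of size $N=2m\nu$, discarding fewer than $4m$ observations.

**Step 1:** From the first half, compute the median-of-means estimates $\tilde\theta,\tilde J,\tilde\Omega$ defined in Appendix A.2. Substitute them in (3) to obtain $\tilde M$ and $\hat V$. If $\tilde\Omega$ is not positive definite or $\tilde J$ lacks full column rank, set $\tilde M=0$ and $\hat V=1$.

**Step 2:** Divide the second half into $2m$ batches of size $\nu$. For a set $\mathcal I$ of batches, let $\mathbb P_{\mathcal I}$ denote the average over their observations, and put
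$$\kappa_{\mathcal I}(x)=x-\tilde M\,\mathbb P_{\mathcal I}\psi(O,\tilde\theta+x).$$
A fixed point of this map solves the weighted moment equations. We use a series for the fixed point. For a map $\kappa$ analytic near zero, define
$$
x_1(\kappa)=\kappa(0),\qquad x_j(\kappa)=\text{the coefficient of }z^{j-1}\text{ in }\kappa\Big(\sum_{i<j}z^ix_i(\kappa)\Big). \tag{4}
$$
Set $\hat\tau_{\mathcal I}=e^\top\{\tilde\theta+\sum_{j=1}^m x_j(\kappa_{\mathcal I})\}$.

**Step 3:** Apply the generalized jackknife:
$$
\hat\tau^{(1)}=\sum_{k=1}^m w_k\binom{2m}{k}^{-1}\sum_{|\mathcal I|=k}\hat\tau_{\mathcal I},\qquad w_k=\frac{(-1)^{m-k}k^m}{k!\,(m-k)!}. \tag{5}
$$

**Step 4:** Exchange the two halves to obtain $\hat\tau^{(2)}$, and report $\hat\tau=(\hat\tau^{(1)}+\hat\tau^{(2)})/2$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There are constants $c,C>0$, depending only on $L$, such that whenever $r\le cn$,*
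$$
\Pr\left(\big|\hat\tau-\tau-\mathbb P_n\varphi\big|>t\,\frac{\sqrt{r+\log n}}{n}\right)\le\frac C{t^2}+\frac Cn\qquad\text{for all }t>0, \tag{6}
$$
*and*
$$
\sup_{t\in\mathbb R}\left|\Pr\left(\frac{\sqrt n(\hat\tau-\tau)}{\hat V^{1/2}}\le t\right)-\Phi(t)\right|\le C\left(\frac{r+\log n}{n}\right)^{1/3}, \tag{7}
$$
*where $\Phi$ is the standard normal distribution function. In particular, if $r=o(n)$, then*
$$\sqrt n(\hat\tau-\tau)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1)$$
*uniformly over $\mathcal P(L)$.*

The proof is in Appendix A.4. By (6), $\hat\tau$ is root-$n$ consistent throughout the range $r\le cn$. By Assumption 2(ii), the Wald interval also remains valid under a misspecified propensity score when the comparison-group trend is linear.

**Remark 1.** The proof uses only Assumption 3 and the equation $\Psi(\theta_0)=0$. The theorem therefore holds for any unit contrast $e^\top\theta_0$ in any moment model satisfying these conditions, whether just identified or overidentified.

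**Remark 2.** The sum (5) has at most $4^m\le4n^2$ terms. Under (2), each is computed by power series arithmetic in one variable, so Steps 2 and 3 take polynomially many operations. Our Step 1 searches over nets and is not computationally efficient. It can be replaced by any preliminary estimates that satisfy (11) in the Appendix.

## 4 Sharpness

Both results of this section use the default specification and the following design. Let $D,Z,S$ be independent Bernoulli$(1/2)$ variables. Independently draw $\xi\sim\mathcal N(0,I_p)$, and set $U=S\xi$. Thus the covariates vary only within one subgroup. Set all untreated outcomes to zero, and let
$$\Delta Y\mid D,Z,S,\xi\ \sim\ \text{Bernoulli}\{D(1+Z+S)/4\}.$$
Finally, let $R$ be independent of these variables, with $\Pr(R=1)=1/(1+A)$. Call this law $P_A$, for $A\in\{1/3,1\}$.

Appendix A.5 shows that $P_A\in\mathcal P(L_0)$ when $\Theta$ is a small ball about its parameter. Neither $L_0$, the radius of the ball, nor $V$ depends on $p$.

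**Proposition 2.** *Under $P_{1/3}$, suppose $p/\sqrt n\to\lambda\in(0,\infty)$. With probability tending to one, the response equations of Li and Mu have a root. Their estimator, computed from the root nearest the truth, satisfies*
$$\sqrt n(\hat\tau^{\rm LM}-\tau)\xrightarrow{d}\mathcal N(\lambda/24,\,V),$$
*whereas $\sqrt n(\hat\tau-\tau)\xrightarrow{d}\mathcal N(0,V)$.*

A correction is therefore needed even when all working models are right. The next result shows that the correction in Theorem 1 is of the best possible order.

**Theorem 2.** *Use the default specification, with $\Theta$ the ball associated with $P_1$. There are absolute constants $L_0,n_0,c>0$ such that, for all $n,p\ge n_0$, all $L\ge L_0$ and every estimator $T$,*
$$
\sup_{P\in\mathcal P(L)}P\left(\big|T-\tau_P-\mathbb P_n\varphi_P\big|\ge c\min\Big\{\frac{\sqrt p}{n},1\Big\}\right)\ge\frac14.
$$

The proof, in Appendix A.6, is a mixture argument in the tradition of Robins et al. (2009). For this class, Theorems 1 and 2 have three consequences.

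- A uniformly asymptotically linear estimator with influence function $\varphi_P$ exists **if and only if $p=o(n)$**.
- For $p$ between $\log n$ and a small constant multiple of $n$, the optimal linearization error has exact order $\sqrt p/n$.
- If $p/n\to\infty$, no estimator is uniformly root-$n$ consistent, because $\mathbb P_n\varphi_P=O_P(n^{-1/2})$.

## 5 Conclusion

Normal inference on the ATT with a shadow variable extends from a fixed number of covariates to $o(n)$ of them, with no increase in asymptotic variance. Beyond that range, no estimator has the same linear expansion.

The results are asymptotic in character: the constants are not optimized, and we have not studied numerical performance. Assumption 3 excludes weak shadow variables and designs with a growing number of rare indicator covariates. The variance $V$ is optimal for the chosen moments and may exceed the efficiency bound of the full conditional model. Open questions include the limit distribution when $p$ is proportional to $n$, and a fast version of Step 1 under the same assumptions.

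## Appendix

Constants $c,C$ may change from line to line and never depend on $n$ or the dimensions. The standard facts about nets and Gaussian processes used below can be found in Vershynin (2018).

### A.1 Proofs of Proposition 1 and Example 1

Since $\mathbb E[R/q\mid\Delta Y,D,X]=1$, the first block of $\Psi(\theta_0)$ vanishes, and $R/q$ can be removed from the other two. Put $\chi=(D-\pi)/(1-\pi)$ and $\mu_0(X)=\mathbb E[\Delta Y\mid D=0,X]$. Either case of Assumption 2(ii) gives $\mathbb E[\chi G]=0$ and $\mathbb E[\chi\mu_0]=0$. Hence
$$\mathbb E[\chi\Delta Y]=\mathbb E[\chi(\Delta Y-\mu_0)]=\mathbb E[D(\Delta Y-\mu_0)]=\Pr(D=1)\tau,$$
where the last step is Assumption 1. Uniqueness is Assumption 3(ii). ∎

In Example 1, $\psi$ is entire, and the modulus of a complex exponential is the exponential of its real part. Hölder's inequality then gives Assumption 3(i). It also shows that $\Psi$ is $C$-Lipschitz on bounded sets.

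The first block of $\Psi$ is the gradient of $\iota\mapsto\mathbb E[Re^{\iota^\top H}-(1-R)\iota^\top H]$, evaluated at
$$\iota=(\alpha,0)-\gamma b+\big(\log\mathbb E[e^{-\gamma\epsilon}\mid R=1],0,\dots,0\big).$$
This function is uniformly strongly convex on bounded sets, because for unit $a$,
$$K^{-2}\le\{\mathbb E[R(a^\top H)^2]\}^2\le\mathbb E[Re^{\iota^\top H}(a^\top H)^2]\;\mathbb E[e^{-\iota^\top H}(a^\top H)^2].$$
The $Z$-coordinate of $\iota$ is $-\gamma b_Z$, and the logarithmic term is Lipschitz in $\gamma$. The first block therefore has norm at least $c\|(\alpha,\gamma)-(\alpha_0,\gamma_0)\|$.

At $(\alpha_0,\gamma_0)$, the second block is minus the gradient of a strongly convex function of $\beta$, by the same argument and $1/q\ge1$. The third block has slope $-\Pr(D=1)$ in $\tau$. Using the Lipschitz bound successively, we control the errors in $(\alpha,\gamma)$, in $\beta$ and in $\tau$ by $C\|\Psi(\theta)\|$. ∎

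### A.2 The Preliminary Estimates

For $\theta\in\Theta$, expand $\psi(O,\theta+x)=\sum_{k\ge0}\psi_k(O,x)$ into homogeneous polynomials in $x$. Cauchy's formula along complex lines and Minkowski's inequality give
$$
\|a^\top\psi_k(O,x)\|_{L^4}\le L^{1/4}(L\|x\|)^k\qquad(\|a\|=1). \tag{8}
$$
Consequently, in every unit direction $a$, the series and all its partial sums are bounded in $L^4$ on $\|x\|\le1/(2L)$. A second application of Cauchy's formula makes them $C$-Lipschitz in $L^4$ on $\|x\|\le1/(4L)$. It follows that $\Psi(\theta)$, $\partial\Psi(\theta)$ and $\mathbb E[\psi\psi^\top](\theta)$ are bounded on $\Theta$, and each is within $C\|\theta-\theta_0\|$ of its value at $\theta_0$. Moreover,
$$
\|\Psi(\theta_0+x)-Jx\|\le C\|x\|^2\qquad(x\in\mathbb C^d,\ \|x\|\le1/(2L)). \tag{9}
$$
Assumption 3(ii) implies $\|Jx\|\ge\|x\|/L$. Thus $\|M\|\le C$, $c\le V\le C$ and $\mathbb E\varphi^4\le C$.

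We use directional medians of means, as surveyed by Lugosi and Mendelson (2019). Put $\varepsilon=\sqrt{r/n}$. Divide the first half-sample into two equal parts, and each part into $5r$ equal blocks, discarding leftovers. Let $\mathrm{med}_i(f)$ be a median of the block averages of $f$ in part $i$.

Take $1/4$-nets $\mathcal A$ and $\mathcal X$ of the unit spheres in $\mathbb R^r$ and $\mathbb R^d$, each of size at most $9^r$. Let $\mathcal T$ be a maximal $\varepsilon$-separated subset of $\Theta$. Define:

- $\tilde\theta$ to minimize $Q(\theta)=\max_{a\in\mathcal A}|\mathrm{med}_1\{a^\top\psi(O,\theta)\}|$ over $\mathcal T$;
- $\tilde J$ to minimize $\max_{a\in\mathcal A,x\in\mathcal X}|a^\top\tilde Jx-\mathrm{med}_2\{a^\top\partial\psi(O,\tilde\theta)x\}|$;
- $\tilde\Omega$ to minimize $\max_{a\in\mathcal A}|a^\top\tilde\Omega a-\mathrm{med}_2\{(a^\top\psi(O,\tilde\theta))^2\}|$ over symmetric matrices.

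**Lemma A.1.** *Let $\delta=\|\tilde\theta-\theta_0\|+\|\tilde J-J\|+\|\tilde\Omega-\Omega\|$. If $r\le cn$, then $\Pr(\delta>t\varepsilon)\le(C/t)^{4r}$ for all $t>0$.*

*Proof.* We may assume that $t$ exceeds a large constant. A median can deviate from the mean only if at least half the block averages do. If $\operatorname{Var}f\le C$, Chebyshev's inequality and a union bound over sets of blocks therefore give
$$
\Pr(|\mathrm{med}_i(f)-\mathbb Ef|>s\varepsilon)\le(C/s)^{5r}. \tag{10}
$$

Some $\theta_1\in\mathcal T$ is within $\varepsilon$ of $\theta_0$, so $\|\Psi(\theta_1)\|\le C\varepsilon$. Hence $Q(\theta_1)<t\varepsilon/(4L)$ except with probability $9^r(C/t)^{5r}$.

If $\theta\in\mathcal T$ has $\|\theta-\theta_0\|=s\varepsilon$ with $s\ge t$, some $a\in\mathcal A$ satisfies $|a^\top\Psi(\theta)|\ge3s\varepsilon/(4L)$. Hence $Q(\theta)\ge t\varepsilon/(4L)$ except with probability $(C/s)^{5r}$. By volume comparison, at most $(2^{j+3}t)^r$ points of $\mathcal T$ have $2^jt\le s<2^{j+1}t$. Summing over $j\ge0$ gives the stated bound for $\tilde\theta$.

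Now condition on $\tilde\theta$. An operator norm is at most twice its maximum over the relevant $1/4$-nets. The errors of $\tilde J$ and $\tilde\Omega$, relative to the population matrices at $\tilde\theta$, are therefore at most four times the largest median error. Apply (10), a union bound over at most $81^r$ directions, and the Lipschitz bounds above. ∎

In particular, for each fixed $\delta_0>0$ and sufficiently small $c$, the condition $r\le cn$ implies
$$
\mathbb E\delta^2\le Cr/n,\qquad \Pr(\delta>\delta_0)\le C/n. \tag{11}
$$
For the second bound, use $(Cr/n)^{2r}\le(Cr/n)2^{1-2r}$, which holds when $Cr/n\le1/2$.

### A.3 Two Lemmas on Polynomials

Let $W$ be a centered, square-integrable element of a finite-dimensional complex normed space. Put
$$\sigma^2=\sup_{\|\ell\|\le1}\mathbb E|\ell(W)|^2,$$
where $\ell$ ranges over linear functionals. In any coordinates, write $\mathbb E[WW^*]=\sum_iv_iv_i^*$. Define $\mathcal G=\sum_i\zeta_iv_i$, where the $\zeta_i$ are independent standard complex Gaussians.

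Divide $N=2m\nu$ independent copies of $W$ into $2m$ batches. Write $\bar W_{\mathcal I}$ for the average over the batches in $\mathcal I$, and $\bar W$ for the overall average.

**Lemma A.2.** *Let $f$ be a polynomial of degree at most $m$, with $|f(h)|\le1$ for $\|h\|\le s$. Then*
$$
\sum_{k=1}^mw_k\binom{2m}k^{-1}\sum_{|\mathcal I|=k}f(\bar W_{\mathcal I})=f(0)+f'(0)\bar W+\mathcal R,
$$
*where*
$$
\mathbb E|\mathcal R|^2\le\sigma^2\sum_{j=2}^m\Big(\frac{8}{s^2N}\Big)^j\,\mathbb E\|\mathcal G\|^{2j-2}.
$$

*Proof.* Write $f(h)=f(0)+\sum_{j=1}^mT_j(h,\dots,h)$, with $T_j$ symmetric and $j$-linear. Let $\bar W_i$ be the batch means and $(k)_l$ the falling factorial. The average of $T_j(\bar W_{\mathcal I},\dots,\bar W_{\mathcal I})$ over $|\mathcal I|=k$ equals
$$
\sum_{i_1,\dots,i_j}\frac{(k)_l}{k^j(2m)_l}\,T_j(\bar W_{i_1},\dots,\bar W_{i_j}),\qquad l=|\{i_1,\dots,i_j\}|.
$$
This is a polynomial in $1/k$ of degree at most $j-1$. Its constant term is the U-statistic
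$$\mathcal U_j=\frac1{(2m)_j}\sum_{i_1,\dots,i_j\ \rm distinct}T_j(\bar W_{i_1},\dots,\bar W_{i_j}).$$
The weights $w_k=\prod_{l\le m,\,l\ne k}k/(k-l)$ are the Lagrange weights for extrapolating from $1,1/2,\dots,1/m$ to zero. The expansion therefore holds with $\mathcal R=\sum_{j=2}^m\mathcal U_j$.

Since $W$ is centered, terms with different index sets are orthogonal. Thus the $\mathcal U_j$ are orthogonal, and
$$
\mathbb E|\mathcal U_j|^2=\frac{j!\,h_j}{\nu^j(2m)_j}\le\Big(\frac2N\Big)^jj!\,h_j,\qquad h_j=\mathbb E|T_j(W_1,\dots,W_j)|^2. \tag{12}
$$

It remains to cancel the factorial. For multi-indices $\mathbf a$, the monomials $\zeta^{\mathbf a}$ are orthogonal, with $\mathbb E|\zeta^{\mathbf a}|^2=\mathbf a!$. Hence every symmetric $k$-linear form $T$ satisfies
$$
\mathbb E|T(\mathcal G,\dots,\mathcal G)|^2=k!\sum_{i_1,\dots,i_k}|T(v_{i_1},\dots,v_{i_k})|^2=k!\,\mathbb E|T(W_1,\dots,W_k)|^2.
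$$
Apply this identity to the first $j-1$ arguments of $T_j$, with $W$ independent of $\mathcal G$:
$$
(j-1)!\,h_j=\mathbb E|T_j(\mathcal G,\dots,\mathcal G,W)|^2\le\sigma^2\,\mathbb E\|T_j(\mathcal G,\dots,\mathcal G,\cdot)\|^2.
$$
Cauchy's inequality gives $|T_j(g,\dots,g)|\le(\|g\|/s)^j$. Applying it again, on a circle of radius $\|g\|$ about $g$, gives
$$j\,\|T_j(g,\dots,g,\cdot)\|\le(2/s)^j\|g\|^{j-1}.$$
Therefore $j!\,h_j\le\sigma^2(4/s^2)^j\,\mathbb E\|\mathcal G\|^{2j-2}$. Substitute this in (12). ∎

For a bounded holomorphic map $\kappa$ from $\{x\in\mathbb C^d:\|x\|<\rho\}$ to $\mathbb C^d$, write $\|\kappa\|_\rho$ for its supremum norm.

**Lemma A.3.** *The coefficient $x_j(\kappa)$ in (4) is a homogeneous polynomial of degree $j$ in the Taylor coefficients of $\kappa$ of orders below $j$. It satisfies*
$$\|x_j(\kappa)\|\le\frac\rho4\Big(\frac{4\|\kappa\|_\rho}{\rho}\Big)^j.$$
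*If $\|\kappa\|_\rho<\rho/4$, then $\sum_{j\ge1}x_j(\kappa)$ is the unique fixed point of $\kappa$ with norm at most $\rho/2$.*

*Proof.* The first statement follows from (4) by induction. On the ball $\|x\|\le\rho/2$, Cauchy's inequality gives $\|\kappa'(x)\|\le2\|\kappa\|_\rho/\rho$. For $|z|\le\rho/(4\|\kappa\|_\rho)$, the map $z\kappa$ is therefore a $1/2$-contraction of this ball, with values of norm at most $\rho/4$.

Its fixed point $x(z)$ is a uniform limit of holomorphic iterates, so it is holomorphic in $z$. Comparing coefficients in $x(z)=z\kappa(x(z))$ shows that $x(z)=\sum_jz^jx_j(\kappa)$. Cauchy's inequality in $z$ gives the bound, and $z=1$ gives the last statement. ∎

### A.4 Proof of Theorem 1

Condition on the first half-sample, and suppose $\delta\le\delta_0$, where $\delta_0$ is a small constant chosen below. Then $\|\tilde M-M\|\le C\delta$.

*The population map.* Put $x^*=\theta_0-\tilde\theta$ and $\kappa_0(x)=x-\tilde M\Psi(\tilde\theta+x)$, so that $\kappa_0(x^*)=x^*$. Let $\delta_0\le\rho/2$ and $\rho\le1/(4L)$. By (9),
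$$\kappa_0(x)=x^*+(I-\tilde MJ)(x-x^*)+O(\|x-x^*\|^2).$$
Since $MJ=I$, we get $\|\kappa_0\|_\rho\le C(\delta+\rho^2)$, with $C$ independent of $\rho$. Choose first $\rho$ and then $\delta_0$, both depending only on $L$, so that $\|\kappa_0\|_\rho\le\rho/16$. Lemma A.3 gives
$$
\sum_{j\ge1}x_j(\kappa_0)=x^*,\qquad \|x_j(\kappa_0+h)\|\le\rho\,2^{-j}\quad\text{if }\|h\|_\rho\le\rho/16. \tag{13}
$$

*Reduction to a polynomial.* Let $\mathbb B$ be the space of polynomial maps $\mathbb C^d\to\mathbb C^d$ of degree below $m$, with norm $\|\cdot\|_\rho$. Using the expansion of $\psi$ at $\tilde\theta$, define
$$
W(x)=-\tilde M\sum_{k<m}\{\psi_k(O,x)-\mathbb E\psi_k(O,x)\},\qquad f(h)=e^\top\sum_{j\le m}x_j(\kappa_0+h).
$$
The maps $\kappa_{\mathcal I}$ and $\kappa_0+\bar W_{\mathcal I}$ have the same Taylor coefficients below order $m$. Therefore
$$\hat\tau_{\mathcal I}=e^\top\tilde\theta+f(\bar W_{\mathcal I})$$
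exactly. By (13), Lemma A.2 applies on $\mathbb B$ with $s=\rho/16$. We bound its three terms in turn.

*The constant term.* By (13), $|e^\top\tilde\theta+f(0)-\tau|\le2^{-m}\le1/n$.

*The linear term.* The dual unit ball of $\mathbb B$ is the closed convex hull of the functionals $h\mapsto a^\top h(x)$ with $\|a\|\le1$ and $\|x\|<\rho$. Thus (8) gives $\sigma\le C$.

Differentiating the equation $x=(\kappa_0+zh)(x)$ at $z=0$ shows that the derivative of its fixed point is $(\tilde MJ)^{-1}h(x^*)$. Cauchy's inequality, applied to the tail of the series in (13), then gives
$$f'(0)h=e^\top(\tilde MJ)^{-1}h(x^*)+\ell(h),\qquad\|\ell\|\le C2^{-m}.$$
By (8), $W(x^*)+\tilde M\psi(O,\theta_0)$ has $L^2$ norm at most $C2^{-m}$ in every unit direction. Also $\|(\tilde MJ)^{-1}\tilde M-M\|\le C\delta$. Hence the centered variable $f'(0)W-\varphi$ has $L^2$ norm at most $C(\delta+1/n)$. Its average over the second half has second moment at most $C(\delta^2+n^{-2})/n$.

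*The remainder.* We have $\|\mathcal G\|_\rho=\sup_{a,x}\operatorname{Re}\,a^\top\mathcal G(x)$, where $(a,x)$ ranges over a bounded subset of $\mathbb R^{4d}$. Since $\mathcal G$ and $W$ have the same Hermitian covariance, the bounds following (8) give
$$\mathbb E|a^\top\mathcal G(x)-a'^\top\mathcal G(x')|^2\le C(\|a-a'\|^2+\|x-x'\|^2).$$
Sudakov–Fernique comparison with a linear Gaussian process on $\mathbb R^{4d}$ yields $\mathbb E\|\mathcal G\|_\rho\le C\sqrt d$. The pointwise variances are bounded, so Gaussian concentration gives $\mathbb E\|\mathcal G\|_\rho^{2k}\le\{C(d+k)\}^k$. By Lemma A.2,
$$
\mathbb E|\mathcal R|^2\le\frac Cn\sum_{j=2}^m\Big\{\frac{C(d+j)}n\Big\}^{j-1}.
$$
For small $c$, the condition $r\le cn$ forces $n$ to be large and $C(d+m)/n\le1/2$. The $j$th summand is then at most $2^{2-j}C(d+j)/n$. Hence $\mathbb E|\mathcal R|^2\le Cd/n^2$.

*Conclusion.* Let $\mathbb P^{(2)}$ denote the average over the second half. The three bounds and (11) give
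$$\mathbb E\big[(\hat\tau^{(1)}-\tau-\mathbb P^{(2)}\varphi)^2\,1\{\delta\le\delta_0\}\big]\le Cr/n^2,$$
and the excluded event has probability at most $C/n$. The same holds with the halves exchanged. The average of $\varphi$ over the $2N$ retained observations differs from $\mathbb P_n\varphi$ by a variable with second moment $V\{(2N)^{-1}-n^{-1}\}\le Cm/n^2$. Markov's inequality proves (6).

For (7), put $u=\{(r+\log n)/n\}^{1/3}$. By (6) and (11), both $\sqrt n|\hat\tau-\tau-\mathbb P_n\varphi|$ and $|\hat V/V-1|$ are at most $u$, outside an event of probability $Cu$. The Berry–Esseen bound for $\sqrt n\,\mathbb P_n\varphi/\sqrt V$ is $Cn^{-1/2}$. Finally, shifting the argument of $\Phi$ by $O(u)$, or multiplying it by $1+O(u)$, changes its value by $O(u)$ uniformly. ∎

### A.5 Proof of Proposition 2

*Regularity of $P_A$.* Assumptions 1 and 2 hold with $\gamma_0=0$, $\beta_0=0$ and $\alpha_0=(\log A,0,\dots,0)$. The first part of Example 1 gives Assumption 3(i).

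The symmetry $U\mapsto-U$ splits each of $J$ and $\Omega$ into a block for the $U$-coordinates and a $6\times6$ block that does not depend on $p$. With $q=1/(1+A)$, the $U$-blocks of $J$ and $\Omega$ are, respectively,
$$\operatorname{diag}\Big(\frac{1-q}2I_p,\,-\frac14I_p\Big)\quad\text{and}\quad\operatorname{diag}\Big(\frac A2I_p,\,\frac{1+A}2I_p\Big).$$

The remaining block of $J$ is block triangular. Its response block is nonsingular because $\mathbb E\operatorname{Cov}(Z,\Delta Y\mid D)>0$, and its other two diagonal blocks are negative definite.

For $\Omega$, suppose a linear combination of the six remaining moments vanishes almost surely. Varying $\Delta Y$ among treated respondents shows that the last coefficient is zero. Setting $R=0$ shows that the response coefficients are zero. The propensity coefficients must then vanish too.

Thus the singular values of $J$ and $\Omega$ are bounded below uniformly in $p$. By (9), Assumption 3(ii) holds on a ball of small fixed radius. Theorem 1 now gives the claim about $\hat\tau$.

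*Expansion of the root.* Write $Y=\Delta Y$, $B=(1,D,U,-Y)$ and $\varepsilon_n=\sqrt{p/n}\asymp n^{-1/4}$. If $x$ is the error in $(\alpha,\gamma)$, the response equations are
$$g_n(x)=\mathbb P_n[\{RAe^{B^\top x}-(1-R)\}H]=0.$$
Let $J_1=\mathbb E[RAHB^\top]$. We use three standard bounds.

- Gaussian concentration gives $\max_i\|B_i\|=O_P(\sqrt p)$.
- By Chevet's inequality, an $n\times p$ standard Gaussian matrix has expected $\ell_2\to\ell_4$ norm $O(\sqrt p+n^{1/4})$. Hence $\sup_{\|a\|=1}\mathbb P_n[(a^\top B)^4+(a^\top H)^4]=O_P(1)$.
- For a bounded variable $\omega$, Bernstein's inequality and a net show that the sample averages of $\omega HB^\top$ and $\omega BB^\top$ have operator-norm error $O_P(\varepsilon_n)$.

For fixed $K$, on $\|x\|\le K\varepsilon_n$ we therefore have $\max_i|B_i^\top x|=O_P(1)$ and $\|g_n'(x)-J_1\|=O_P(\varepsilon_n)$ uniformly. Also $\|g_n(0)\|=O_P(\varepsilon_n)$. For large $K$, the map $x\mapsto x-J_1^{-1}g_n(x)$ is thus a contraction of this ball with probability arbitrarily close to one. The nearest root satisfies
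$$\hat x=\mathbb P_n\phi+O_P(\varepsilon_n^2),\qquad\phi=-J_1^{-1}(R/q-1)H.$$

*The bias.* Since $Y=0$ in the comparison group, $\hat\tau^{\rm LM}=\mathbb P_n[RY/\hat q]/\mathbb P_nD$, whatever the fitted propensity score. Choose $b(D,Z)$, linear in $(1,D,Z)$, with $\mathbb E[(Y-b)(1,D,Y)]=0$. Put $\omega=RA(Y-b)$, so that $\mathbb E[\omega B]=0$. The influence function is $\varphi=2\{Y-D\tau+(R/q-1)(Y-b)\}$.

The response equations imply $\mathbb P_n[(R/\hat q-1)b]=0$. Therefore
$$
\begin{aligned}
(\mathbb P_nD)(\hat\tau^{\rm LM}-\tau)&=\tfrac12\mathbb P_n\varphi+\mathbb P_n[\omega(e^{B^\top\hat x}-1)]\\
&=\tfrac12\mathbb P_n\varphi+\mathbb P_n[\omega B]^\top\mathbb P_n\phi+\tfrac12(\mathbb P_n\phi)^\top\mathbb E[\omega BB^\top]\mathbb P_n\phi+O_P(\varepsilon_n^3).
\end{aligned}
$$
Each quadratic term is an inner product of centered sample means. The vectors being averaged have bounded covariance operators, and their norms have fourth moments $O(p^2)$. Separating diagonal and off-diagonal summands shows that each term has variance $O(p/n^2+p^2/n^3)=o(1/n)$.

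To compute the means, note that the $U$-part of $\phi$ is $-2(R/q-1)U/(1-q)$, and that
$$\mathbb E[(Y-b)S]=\operatorname{Cov}(Y,S)=1/32.$$
The other coordinates contribute $O(1/n)$. The two means are therefore
$$-\frac{2Ap}{32n}+O(1/n)\qquad\text{and}\qquad\frac{(1+A)p}{32n}+O(1/n).$$
Dividing by $\mathbb P_nD\to1/2$ gives
$$\hat\tau^{\rm LM}-\tau=\mathbb P_n\varphi+\frac{(1-A)p}{16n}+o_P(n^{-1/2}).$$
Set $A=1/3$ and apply the central limit theorem. ∎

### A.6 Proof of Theorem 2

Let $\varepsilon^2=c_1\min\{\sqrt p/n,1\}$, where $c_1$ is a small absolute constant. For $\eta\in\{-1,1\}^p$, put
$$t_\eta=\tanh\{\varepsilon\,\eta^\top U/(2\sqrt p)\}.$$
Define $Q_\eta$ by keeping the law of $(D,X)$ and the untreated outcomes as under $P_1$, and setting
$$
\Pr(R=0\mid\Delta Y,D,X)=\frac{1+t_\eta}2,\qquad \Pr(\Delta Y=1\mid D=1,X)=\frac{1+Z+S}4+\frac{t_\eta(1+t_\eta)}{16}.
$$
The nonresponse odds equal $\exp(\varepsilon\eta^\top U/\sqrt p)$, so both working models are correct. Let $\tau_1$ and $\varphi_1$ refer to $P_1$. Since $\mathbb Et_\eta=0$, the ATT under every $Q_\eta$ exceeds $\tau_1$ by the same amount,
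$$\Gamma=\mathbb Et_\eta^2/16\asymp\varepsilon^2.$$

*The likelihood ratio.* The ratio $dQ_\eta/dP_1$ equals $1+t_\eta$ for nonrespondents and $1-t_\eta$ for untreated respondents. For a treated respondent with $\Delta Y=y$, it equals
$$1-t_\eta+\frac{(2y-1)\,t_\eta(1-t_\eta^2)}{16\,P_1(\Delta Y=y\mid D=1,Z,S)}.$$
Let $v=(D,Z,S,R,R\Delta Y)$, which is independent of $\xi$ under $P_1$. In all cases the ratio is $1+g_\eta$, with
$$g_\eta=g(v,\varepsilon\eta^\top\xi/\sqrt p),$$
where $g$ is bounded, odd in its second argument, and satisfies $|g(v,s)|\le C|s|$.

*Membership in the class.* The parameter of $Q_\eta$ is within $C\varepsilon$ of that of $P_1$, and $\|g_\eta\|_{L^2(P_1)}\le C\varepsilon$. Boundedness of the likelihood ratio gives Assumption 3(i). By Cauchy–Schwarz and the Lipschitz bounds of Appendix A.2, $J$ and $\Omega$ change by at most $C\varepsilon$. If the radius of $\Theta$ and then $c_1$ are small enough, (9) shows that $Q_\eta\in\mathcal P(L_0)$ for an absolute constant $L_0$.

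The same bounds give $\mathbb E_{Q_\eta}(\varphi_{Q_\eta}-\varphi_1)^2\le C\varepsilon^2$. Moreover, $\varphi_1$ depends only on $v$ and $g$ is odd, so $\mathbb E_{Q_\eta}\varphi_1=0$. Hence, for $n,p\ge n_0$,
$$
Q_\eta\big(|\mathbb P_n(\varphi_{Q_\eta}-\varphi_1)|\ge\Gamma/4\big)\le\frac C{n\varepsilon^2}\le\frac14. \tag{14}
$$

*The mixture.* If $N_1,N_2$ are jointly standard normal with correlation $\varrho$, and $h(N_1)$ is centered and square integrable, the Hermite expansion gives $|\mathbb E[h(N_1)h(N_2)]|\le|\varrho|\,\mathbb Eh(N_1)^2$. Applying this conditionally on $v$, we obtain
$$|\mathbb E_{P_1}[g_\eta g_{\eta'}]|\le C\varepsilon^2|\eta^\top\eta'|/p.$$
Let $\bar Q$ be the uniform mixture of the laws $Q_\eta^{\otimes n}$. For independent uniform $\eta,\eta'$,
$$
1+\chi^2(\bar Q,P_1^{\otimes n})=\mathbb E_{\eta,\eta'}\big(1+\mathbb E_{P_1}[g_\eta g_{\eta'}]\big)^n\le\mathbb E_{\eta,\eta'}\exp\big(Cc_1|\eta^\top\eta'|/\sqrt p\big).
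$$
The variable $\eta^\top\eta'/\sqrt p$ is sub-Gaussian uniformly in $p$, so the right side tends to one uniformly as $c_1\to0$. Fix $c_1$ so that the total variation distance between $\bar Q$ and $P_1^{\otimes n}$ is at most $1/4$.

*The test.* Given an estimator $T$, put
$$\omega_T=\sup_{P\in\mathcal P(L)}P(|T-\tau_P-\mathbb P_n\varphi_P|\ge\Gamma/4).$$
Reject $P_1$ when $T-\tau_1-\mathbb P_n\varphi_1>\Gamma/2$. The error probability under $P_1$ is at most $\omega_T$. By (14), the error probability under each $Q_\eta$ is at most $\omega_T+1/4$. The errors under $P_1^{\otimes n}$ and $\bar Q$ must sum to at least $3/4$, so $\omega_T\ge1/4$. Since $\Gamma\asymp\min\{\sqrt p/n,1\}$, the theorem follows. ∎
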